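\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbf{P}\left(#1\right)}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bigO}{\mathcal{O}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{\textbf{Self-Stabilization of Repeated Balls-into-Bins:\\ A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{repeated balls-into-bins} process, $n$ balls lie in $n$ bins and, in
each round, every non-empty bin sends one of its balls to a uniformly random bin.
Becchetti, Clementi, Natale, Pasquale and Posta proved that the process is
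self-stabilizing: with high probability, the maximum load falls to $\bigO(\log n)$
within $\bigO(n)$ rounds from any start, and it keeps this order for polynomially
many rounds.

\smallskip
We give a one-page, self-contained proof of their theorem, with explicit constants
for all $n\geq 2$. A counting argument shows that, from every configuration, a bin
receives at most $7/4$ balls on average over the next two rounds. This bound on a
mean replaces the concentration estimates for the number of empty bins on which
earlier proofs rest.
\end{abstract}

\section{Introduction}

The \emph{repeated balls-into-bins} process acts on $n\geq 2$ bins that hold $n$
balls in total. In one round, all non-empty bins simultaneously release one ball
each, and the released balls land in independent, uniformly random bins. The rule
by which a bin selects its ball has no effect on the loads. The quantity of
interest is the \emph{maximum load} $M^{(t)}$ after $t$ rounds.

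Becchetti et al.~\cite{BCNPP} call a configuration \emph{legitimate} when its
maximum load is $\bigO(\log n)$. Their main theorem makes two assertions, both
holding with high probability (w.h.p.). The first is \emph{stability}: after a
legitimate start, $M^{(t)}=\bigO(\log n)$ throughout a period of length
$\bigO(n^c)$, for any constant $c$. The second is \emph{convergence}: after an
arbitrary start, a legitimate configuration appears within $\bigO(n)$ rounds.

\medskip\noindent\textbf{Our Results.}
We prove both assertions (Theorem~\ref{thm:main}) by following a single bin, two
rounds at a time. The theorem is known, and the contribution is the proof.

The earlier proofs~\cite{BCNPP,CP,LS} first show that many bins are empty outside
an event of exponentially small probability. They deduce that a loaded bin tends
to shrink, and then they have to account for the exceptional event. We observe that
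over two rounds there is a contraction from \emph{every} configuration, and that a
first moment suffices to see it. Hence there is no exceptional event, and no use
for negative association, large-deviation estimates for the empty bins, an
auxiliary process, or stopping times. Section~\ref{sec:more}, which is not needed
for the main theorem, adapts the argument to $\bigO(n)$ balls.

\medskip\noindent\textbf{Related Work.}

\smallskip\noindent - \emph{The Original Analysis.}
In~\cite{BCNPP}, negative association and a Chernoff bound give $n/4$ empty bins in
each round w.h.p. The process is then coupled with an auxiliary one, called
\textsc{Tetris}, whose busy periods are controlled by further Chernoff bounds. The
insight that conservation of the balls forces empty bins, and with them a negative
drift, is due to that paper.

\smallskip\noindent - \emph{Exponential Moments.}
The closest work, and the shortest earlier route to the theorem that we know of, is
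by Cancrini and Posta~\cite{CP}. Their Lemma~3.1 is our Lemma~\ref{le:moment} with
unspecified constants, for any fixed ratio of balls to bins. To prove it, they
dominate the loads by a multinomial vector and use negative association to obtain a
large-deviation bound for the empty bins. They then split a one-round drift
computation according to whether that bound fails, with an exponent small enough
that the failure probability offsets the largest possible load. We keep their
construction of the process and their plan of iterating an inequality for the
exponential moment of one bin. Lemmas~\ref{le:mean} and~\ref{le:pgf} replace the
steps just described. Analogous estimates had been proved for the continuous-time
zero-range process~\cite{MS,HS}. Los and Sauerwald~\cite{LS} combine an exponential
potential with a high-probability bound on the empty bins in a longer analysis,
which finds the tight order $(m/n)\log n$ for $n\leq m\leq\mathrm{poly}(n)$ balls.

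\smallskip\noindent - \emph{Drift Analysis.}
It is a classical principle that negative drift and light-tailed increments yield
bounded exponential moments; see Hajek~\cite{H}. Its applicability to
\textsc{Tetris} is noted in~\cite{BCNPP}. Lemmas~\ref{le:pgf} and~\ref{le:moment}
are an instance of this principle, which we prove directly.

\section{Self-Stabilization, two rounds at a time}\label{sec:main}

A \emph{configuration} is a vector $\bq=(q_1,\dots,q_n)$ of non-negative integers
with sum $n$, and $M(\bq)=\max_u q_u$. We denote by
$\bQ^{(t)}=(Q^{(t)}_1,\dots,Q^{(t)}_n)$ the configuration after $t$ rounds, so that
$M^{(t)}=M(\bQ^{(t)})$. Logarithms are in base $2$, and $x^+=\max\{x,0\}$. A
configuration is \emph{legitimate} if $M(\bq)\leq\beta\log n$, where $\beta$ is a
large enough absolute constant; any $\beta\geq 88$ will do.

\begin{theorem}\label{thm:main}
Let $n\geq2$ and $c\geq1$, and start the process with $n$ balls and $n$ bins from
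any configuration $\bq$. For every fixed set $I$ of at most $n^c$ rounds, with
probability at least $1-n^{-c}$,
\begin{equation}\label{eq:main}
M^{(t)}\ \leq\ \bigl(M(\bq)-\lfloor t/24\rfloor\bigr)^+ + (16c+72)\log n
\qquad\text{for all } t\in I .
\end{equation}
In particular, the following hold.
\begin{itemize}
\item[(a)] \emph{Stability.} If $\bq$ is legitimate and $c$ is any constant, then
w.h.p.\ $M^{(t)}=\bigO(\log n)$ throughout any given period of length
$\bigO(n^c)$.\footnote{As in~\cite{BCNPP}, the constant in this bound depends on
$\beta$ and $c$. It cannot be $\beta$ itself. If one bin holds
$\lfloor\beta\log n\rfloor$ balls and every other ball is alone in its bin, the
threshold is crossed in the next round with probability tending to $1-2/e$.}
\item[(b)] \emph{Convergence.} For every $\bq$ and every integer $j\geq1$, the
process visits a legitimate configuration within $24jn$ rounds with probability at
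least $1-n^{-j}$.
\end{itemize}
\end{theorem}

\subsubsection*{Overview of the analysis}

One round is too short to show a useful drift. When nearly all bins are non-empty,
a loaded bin loses one ball and expects nearly one in return. In that case, however,
nearly all balls are thrown, many of them collide, and fewer can move in the next
round. We exploit this in three steps.

\smallskip\noindent\emph{i)} A bin expects at most $7/4$ arrivals in two rounds.

\smallskip\noindent\emph{ii)} The number $A$ of these arrivals is bounded by a
binomial variable, and this turns Step i) into $\E{1.1^A}\leq1.2$.

\smallskip\noindent\emph{iii)} A bin with at least two balls releases two in the
same rounds. Since $1.2<1.1^2$, the exponential moment of its load contracts.

\smallskip
We generate the process in the following standard way (see, e.g.,~\cite{CP}).

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
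\textsc{Arrows.} In each round every bin, empty or not, draws an \emph{arrow} to a
uniformly random bin, independently of all other arrows. A non-empty bin sends one
ball along its arrow. The arrow of an empty bin carries nothing.
\end{minipage}}
\end{center}

\noindent
Fix an arbitrary initial configuration $\bq$ and a bin $u$. Let $B$ be the number
of arrows pointing to $u$ in rounds $1$ and $2$, and let $A$ be the number of those
that carry a ball. Thus $0\leq A\leq B$, and $B$ is binomial with parameters $2n$
and $1/n$. Throughout this section, $z=1.1$.

\subsection{On the number of arrivals}

\begin{lemma}\label{le:mean}
$\E{A}\leq 7/4$.
\end{lemma}

\begin{proof}
Let $K_t$ be the number of non-empty bins in $\bQ^{(t)}$, and let $H$ be the number
of bins hit by an arrow in round $1$. A bin that is non-empty after round $1$ either
was hit or holds one of the $n-K_0$ balls that were not released. Hence
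\[
K_0+K_1\ \leq\ n+H .
\]
Each bin is missed with probability $(1-1/n)^n\geq1/4$, so $\E{H}\leq3n/4$. The
arrows of a round are independent of the configuration at its start, and therefore
$\E{A}=\E{K_0+K_1}/n\leq7/4$.
\end{proof}

\subsection{Comparison with the number of arrows}

\begin{lemma}\label{le:pgf}
$\E{z^A}\leq 1.2$.
\end{lemma}

\begin{proof}
We have $z^B-z^A=(z-1)\sum_{i=A}^{B-1}z^i\geq(B-A)/10$. Moreover $\E{B-A}\geq1/4$
by Lemma~\ref{le:mean}, and
$\E{z^B}=\left(1+\frac1{10n}\right)^{2n}\leq e^{1/5}<1.225$. So
\[
\E{z^A}\ \leq\ \E{z^B}-\frac{\E{B-A}}{10}\ \leq\ 1.225-0.025\ =\ 1.2 . \qedhere
\]
\end{proof}

\subsection{Analysis of a single bin}

\begin{lemma}\label{le:moment}
For every $t\geq0$, we have
$\E{z^{Q_u^{(t)}}}\leq150\,z^{(q_u-\lfloor t/24\rfloor)^+}$.
\end{lemma}

\begin{proof}
Write $\varphi_t$ for the left-hand side, and let $\rho=1.2/z^2=120/121$. We may
assume that $u$ releases its initial balls first, one per round. Every other ball in
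$u$ has arrived along an arrow, so
\[
Q_u^{(s)}\ \leq\ (q_u-s)^+ + A\qquad\text{for } s=0,1,2 .
\]
By Lemma~\ref{le:pgf}, this gives $\varphi_0,\varphi_1\leq1.2\,z^{q_u}$ and
\[
\varphi_2\ \leq\ 1.2\,(z^{q_u-2}+1)\ =\ \rho\,z^{q_u}+1.2 .
\]
The last bound holds for every initial configuration. By the Markov property we may
apply it from $\bQ^{(t)}$, and taking expectations yields
$\varphi_{t+2}\leq\rho\,\varphi_t+1.2$. Iterating, and using
$\rho^{-12}=(1+1/120)^{12}\geq z$, we get
\[
\varphi_t\ \leq\ 1.2\,\rho^{\lfloor t/2\rfloor}z^{q_u}+\frac{1.2}{1-\rho}
\ \leq\ 1.2\,z^{q_u-\lfloor t/24\rfloor}+145.2
\ \leq\ 150\,z^{(q_u-\lfloor t/24\rfloor)^+}. \qedhere
\]
\end{proof}

\subsection{Back to the maximum load: Proof of Theorem~\ref{thm:main}}

Let $k=(16c+72)\log n$. Since $z^8>2$, we have $z^k\geq n^{2c+9}$; also
$150<2^8\leq n^8$. For every bin $u$ and round $t$, Lemma~\ref{le:moment} and
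Markov's inequality give
\[
\Prob{Q_u^{(t)}\geq(q_u-\lfloor t/24\rfloor)^+ +k}\ \leq\ 150\,z^{-k}\ \leq\ n^{-2c-1}.
\]
A union bound over the at most $n^{c+1}$ pairs $(u,t)$ with $t\in I$
proves~\eqref{eq:main}.

For (a), a period of length $\bigO(n^c)$ has at most $n^{c+1}$ rounds once $n$ is
large. By~\eqref{eq:main} with $c+1$ in place of $c$, the maximum load stays at most
$(\beta+16c+88)\log n$ during that period, with probability at least $1-n^{-c-1}$.

For (b), take $c=1$ and $I=\{24n\}$. As $M(\bq)\leq n$, we get
$M^{(24n)}\leq88\log n$ with probability at least $1-1/n$, whatever the start. By the
Markov property, the probability that none of
$\bQ^{(24n)},\bQ^{(48n)},\dots,\bQ^{(24jn)}$ is legitimate is at most $n^{-j}$.
\qed

\section{Linearly Many Balls}\label{sec:more}

Cancrini and Posta~\cite{CP} allow any fixed ratio of balls to bins. A first moment
is enough in that setting too, provided the two rounds are replaced by a longer
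block.

\begin{proposition}
For every integer $r\geq1$ there are constants $d,C>0$, depending only on $r$, with
the following property. Let $n\geq2$ and $c\geq1$, and start the process from any
placement $\bq$ of at most $rn$ balls in $n$ bins. For every fixed set $I$ of at most
$n^c$ rounds, with probability at least $1-n^{-c}$,
\[
M^{(t)}\ \leq\ \bigl(M(\bq)-\lfloor t/d\rfloor\bigr)^+ + Cc\log n
\qquad\text{for all } t\in I .
\]
\end{proposition}

\begin{proof}
Let $\ell=2r+1$ and $\delta=4^{-2r}/2$, and let $A$ and $B$ now refer to the first
$\ell$ rounds. As observed in~\cite{CP}, at least half of the bins start with at most
$2r$ balls. Such a bin is empty after $2r$ rounds if no arrow has hit it, which
happens with probability at least $4^{-2r}$. Hence $\E{K_{2r}}\leq(1-\delta)n$ and
$\E{A}=\E{K_0+\dots+K_{2r}}/n\leq\ell-\delta$.

For $z=1+x$ with $x>0$, the inequality $z^B-z^A\geq x(B-A)$ gives $\E{z^A}\leq a$,
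where $a=e^{\ell x}-\delta x$. Since $a=1+(\ell-\delta)x+\bigO(x^2)$ as $x\to0$,
while $z^\ell\geq1+\ell x$, we can fix $x=x(r)$ so that $\rho=a/z^\ell<1$.

For $0\leq s\leq\ell$ we have $Q_u^{(s)}\leq(q_u-s)^++A$. As in
Lemma~\ref{le:moment}, it follows that $\varphi_s\leq a z^{q_u}$ for $s<\ell$ and that
$\varphi_{t+\ell}\leq\rho\,\varphi_t+a$ for all $t$. Choose a positive integer $i$
with $\rho^i\leq1/z$, and set $d=i\ell$. Then
\[
\varphi_t\ \leq\ a\,\rho^{\lfloor t/\ell\rfloor}z^{q_u}+\frac{a}{1-\rho}
\ \leq\ \frac{2a}{1-\rho}\,z^{(q_u-\lfloor t/d\rfloor)^+}.
\]
By Markov's inequality and a union bound, the claimed estimate fails with probability
at most $\frac{2a}{1-\rho}\,n^{c+1}z^{-Cc\log n}$. This is at most $n^{-c}$ for all
$n\geq2$ and $c\geq1$ once $C=C(r)$ is large enough.
\end{proof}

\section{Conclusions and Open Questions}

With $n$ balls in $n$ bins, self-stabilization comes down to the inequality
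$K_0+K_1\leq n+H$, which says that two consecutive rounds cannot both move nearly
all the balls unless the arrows of the first hit nearly all the bins. We have not
optimized the constants, but both orders of magnitude in Theorem~\ref{thm:main} are
best possible. A bin that starts with all the balls needs $n-\bigO(\log n)$ rounds to
become logarithmic, and load $\Omega(\log n)$ does occur w.h.p.\ in a polynomially
long period~\cite{LS}.

Becchetti et al.~\cite{BCNPP} conjecture a logarithmic bound also when the balls move
along the edges of any regular graph. Our argument does not settle this. It relies on
the identity $\E{A}=\E{K_0+K_1}/n$, by which an empty bin anywhere lowers the arrival
rate everywhere. On a ring, a bin inside a stretch of heavily loaded bins has zero
drift for many rounds, so blocks of constant length cannot suffice. It would be
interesting to know whether blocks whose length grows with the load can take their
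place.

\end{document}
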